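# The exact range of energies for convolution on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear graph convolution with symmetric weights descends an energy in which only adjacent nodes interact. We determine what remains of this property when symmetry is dropped. Every stable convolution with $d$ channels dissipates, on all graphs at once, a quadratic energy whose interactions span $d-1$ hops in continuous time and $2d-2$ hops for discrete layers. Both numbers are optimal for every $d$, even among non-quadratic energies. We construct open sets of stable weights for which, on long cycles, every continuous non-increasing energy of smaller range is constant. We also show that almost every continuous-time convolution, stable or not, either has an oscillating mode or is a generalized gradient flow of a $d$-hop energy. In the language of robust control, we find the exact degree of the parameter-dependent Lyapunov matrices needed for a stable segment of $d\times d$ matrices. Barmish conjectured that this degree is one, and the best earlier bounds known to us are $2$ and $2d$.

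## 1 Introduction

A common way to understand a deep Message Passing Neural Network (MPNN) is to find a quantity that decreases along its layers. Di Giovanni et al. (2023) did this for residual graph convolutions whose weights $\Omega$ and $W$ are shared across layers and symmetric. In continuous time, the linear model is the gradient flow of a sum of node terms and edge terms (their Proposition 4.1). The same energy decreases under any sign-preserving activation (their Theorem 6.1). Because this energy is *local*, they can read the dynamics as attraction and repulsion between neighbours.

Weights are not symmetric unless they are constrained to be. Without symmetry the model is no longer a Euclidean gradient flow, but it might still dissipate a different local energy. This raises a first question:

**Q.1** Which graph convolutions with arbitrary weights dissipate a local energy?

An energy that couples distant nodes is harder to interpret and to compute. One might hope that a few hops always suffice, at least if the energy may be non-quadratic or tailored to the graph:

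**Q.2** How many hops does the energy need?

**Contributions and outline.** The answer to Q.2 is determined by the width $d$.

- In Section 4 we prove that every stable convolution dissipates a quadratic energy of range $d-1$ in continuous time and $2d-2$ in discrete time (Theorem 4.1). These bounds do not depend on the graph or on the stability margin. We then answer Q.1 for almost all continuous-time models, including those whose features grow (Theorem 4.2 and Corollary 4.3).
- In Section 5 we show that neither $d-1$ nor $2d-2$ can be lowered by a single hop, even for arbitrary continuous, graph-dependent energies (Theorem 5.1). This also settles the degree problem behind Barmish's conjecture (Corollary 5.4).
- In Section 6 we transfer the lower bounds to smooth non-linear activations (Theorem 6.1).

## 2 Graph convolutions and local energies

### 2.1 Preliminaries on graphs and convolutions

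**Notation.** Let $\mathsf G$ be a connected undirected graph on $n\ge2$ nodes. Its symmetrically normalized adjacency matrix $\mathsf A$ has spectrum in $[-1,1]$. Features are matrices $F\in\mathbb R^{n\times d}$, with the Frobenius inner product. For arbitrary $\Omega,W\in\mathbb R^{d\times d}$ we study

$$
\dot F=-F\Omega+\mathsf AFW\quad(\tau=0),\qquad F(t+\tau)=F(t)+\tau\big(-F(t)\Omega+\mathsf AF(t)W\big)\quad(\tau>0). \tag{1}
$$

We write $\partial_\tau$ for the time derivative when $\tau=0$, and for the forward difference quotient when $\tau>0$.

**Modes.** Let $\phi_\ell$ be orthonormal eigenvectors of $\mathsf A$ with eigenvalues $\alpha_\ell$. The modes $x_\ell=F^\top\phi_\ell$ evolve independently:

$$
\partial_\tau x_\ell=M(\alpha_\ell)x_\ell,\qquad M(\alpha):=(\alpha W-\Omega)^\top .
$$

Every real affine matrix function $M$ comes from some choice of weights.

**Definition 2.1.** The weights are *stable* if $2\operatorname{Re}\lambda+\tau|\lambda|^2<0$ for every eigenvalue $\lambda$ of $M(\alpha)$ and every $\alpha\in[-1,1]$. They are *hyperbolic* if this quantity never vanishes. They are *non-resonant* if, for at least one real $\alpha$, any two eigenvalues of $M(\alpha)$, possibly equal, satisfy $\lambda+\lambda'+\tau\lambda\lambda'\ne0$.

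Stability means that all modes decay exponentially. Stable weights are hyperbolic and non-resonant. The product of the numbers $\lambda+\lambda'+\tau\lambda\lambda'$ is a non-zero polynomial in $(\alpha,\Omega,W)$. Hence non-resonant weights form an open set of full measure, and for such weights the condition holds at all but finitely many $\alpha$.

### 2.2 The range of an energy

**Definition 2.2.** A function $\mathcal E:\mathbb R^{n\times d}\to\mathbb R$ has *range $k$* if $\mathcal E(F)=\sum_{\mathsf U}\varphi_{\mathsf U}(F|_{\mathsf U})$. Here $\mathsf U$ runs over the sets of nodes with pairwise distances at most $k$, and the $\varphi_{\mathsf U}$ are arbitrary continuous functions.

**Quadratic energies.** For a matrix polynomial $P(\alpha)=\sum_{j\le k}\alpha^jP_j$, set $P[\mathsf A]F=\sum_j\mathsf A^jFP_j^\top$. If $P$ is symmetric, then

$$
\mathcal E_P(F):=\langle F,P[\mathsf A]F\rangle=\sum_\ell x_\ell^\top P(\alpha_\ell)x_\ell
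$$

has range $k$ on every graph. The Dirichlet energy corresponds to $P=(1-\alpha)I$, and the energy of Di Giovanni et al. to $P=\Omega-\alpha W$. Along (1) we have

$$
\partial_\tau\mathcal E_P=\mathcal E_{\mathcal L_\tau P},\qquad \mathcal L_\tau P:=M^\top P+PM+\tau M^\top PM. \tag{2}
$$

The spectra of cycles are dense in $[-1,1]$. Thus $\mathcal E_P$ is non-increasing on all graphs exactly when $\mathcal L_\tau P\preceq0$ on $[-1,1]$.

## 3 Energies and Lyapunov functions: related work

**Energies for graph convolutions.** Cai and Wang (2020) used the Dirichlet energy to quantify over-smoothing. Di Giovanni et al. (2023) made the energy parametric, and Maskey et al. (2023) extended their frequency analysis to fractional Laplacians and directed graphs. Zhu et al. (2026) study non-symmetric channel couplings mode by mode, following Pecora and Carroll (1998). These works do not address how non-local an energy must be.

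**Parameter-dependent Lyapunov functions.** By (2), the quadratic case of Q.2 is a question from robust control: which degree of $P$ certifies the stability of a segment of $d\times d$ matrices? In continuous time, Barmish (1994) conjectured that degree one suffices. Ebihara and Hagiwara (2006) refuted this with a $3\times3$ example. Zhang, Tsiotras and Iwasaki (2003) proved the upper bound $d(d+1)/2-1$, and Henrion et al. (2004) obtained $2d$ from the Hermite stability criterion. We know of no earlier lower bound that grows with $d$, in either time setting.

For switched systems, Mason, Boscain and Chitour (2006) and Ahmadi and Jungers (2016) give lower bounds on the degree in the *state*, which is a different quantity. From the former we borrow the device of passing to a marginally stable limit.

**Strategy.** Our upper bound starts from a Cayley–Hamilton identity of the kind underlying the Hermite criterion. It uses duality for non-negative polynomials, as in Blekherman (2012), and standard ideas on indefinite inner products (Gohberg, Lancaster and Rodman, 2005). The new step is a dimension count, which shows that a dual obstruction would have too many positive directions. Our lower bounds force a polynomial to have more zeros than its degree allows. We pass to general energies by averaging over symmetries, as in Bamieh, Paganini and Dahleh (2002), and then matching local distributions.

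## 4 Beyond symmetric weights: the width bounds the range

### 4.1 Strictly decreasing energies

Set $k_\tau(d)=d-1$ for $\tau=0$, and $k_\tau(d)=2d-2$ for $\tau>0$.

**Theorem 4.1.** *Suppose the weights are stable or, more generally, hyperbolic and non-resonant. Then there is a symmetric $P$ of degree at most $k_\tau(d)$ with $\mathcal L_\tau P\preceq-I$ on $[-1,1]$. Consequently, on every graph,*

$$
\partial_\tau\mathcal E_P(F(t))\le-\|F(t)\|^2 .
$$

*For stable weights, $P\succ0$ on $[-1,1]$.*

Hyperbolicity is necessary whatever the degree. Indeed, $Mx=\lambda x$ implies $x^*(\mathcal L_\tau P)x=(2\operatorname{Re}\lambda+\tau|\lambda|^2)\,x^*Px$.

### 4.2 Generalized gradient flows

A convolution that damps some frequencies and amplifies others is usually not hyperbolic, since a real eigenvalue of $M(\alpha)$ may pass through zero. One extra hop handles such crossings, as well as the source term used by Di Giovanni et al.:

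$$
\dot F=-F\Omega+\mathsf AFW-F(0)\tilde W. \tag{3}
$$

Call the weights *oscillatory* if $z^2+\theta^2$ divides $\det(zI-M(\alpha))$ for some $\alpha\in[-1,1]$ and $\theta\in\mathbb R$. By compactness, the non-oscillatory weights form an open set.

**Theorem 4.2.** *Let $\tau=0$, and let the weights be non-oscillatory and non-resonant. There is a matrix polynomial $\Gamma$ of degree at most $d-1$ such that $P:=-\Gamma M$ is symmetric and $\Gamma+\Gamma^\top\succeq I$ on $[-1,1]$. On every graph, the range-$d$ energy*

$$
\mathcal E(F)=\mathcal E_P(F)+2\big\langle F,\Gamma[\mathsf A]\big(F(0)\tilde W\big)\big\rangle
$$

*satisfies, along (3),*

$$
\Gamma[\mathsf A]\dot F=-\tfrac12\nabla\mathcal E(F),\qquad \tfrac{d}{dt}\mathcal E(F)\le-\|\dot F\|^2 .
$$

The gradient flows of Di Giovanni et al. are the case $\Gamma=I$. In the particle picture, the symmetric part of $\Gamma$ is a friction and its antisymmetric part is a force that does no work.

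**Corollary 4.3.** *For almost every $(\Omega,W)$, exactly one of the following holds.*

1. *The conclusion of Theorem 4.2 holds.*
2. *For some $\alpha\in[-1,1]$, the matrix $M(\alpha)$ has a non-zero purely imaginary eigenvalue. No $\mathcal E_P$, of any degree, then satisfies $\frac{d}{dt}\mathcal E_P\le-\|\dot F\|^2$ along (1) on all graphs.*

## 5 Lower bounds: every hop is needed

**Theorem 5.1.** *For every $d\ge2$ and $\tau\ge0$ there is a non-empty open set of stable weights with the following property. On all sufficiently long cycles, every function of range $k_\tau(d)-1$ that is non-increasing along all solutions of (1) is constant.*

These models converge exponentially on every graph. Yet no energy of smaller range records any progress, even if it is indefinite, non-smooth, or different at each node.

### 5.1 From polynomials to arbitrary energies

Call the weights *$k$-rigid* if $P=0$ is the only symmetric polynomial of degree at most $k$ with $\mathcal L_\tau P\preceq0$ on $[-1,1]$. Normalizing $P$ and passing to a limit shows that the complement of this set of weights is closed. So rigidity, like stability, is an open condition, and Theorem 5.1 follows from the next two statements.

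**Proposition 5.2.** *Let the weights be stable and $k$-rigid. On all sufficiently long cycles, every function of range $k$ that is non-increasing along all solutions of (1) is constant.*

**Proposition 5.3.** *Let $d\ge2$.*

1. *For every $\tau>0$ there are stable, $(2d-3)$-rigid weights.*
2. *For $\tau=0$ there are stable, $(d-2)$-rigid weights.*
3. *For $\tau=0$ and even $d$ there is a non-empty open set of non-oscillatory, non-resonant, $(d-1)$-rigid weights.*

Parts 2 and 3 also show that the degree $d$ of $P$ in Theorem 4.2 is optimal for even $d$, and within one of optimal for odd $d$.

### 5.2 The examples

**Layers: a Chebyshev shift.** Let $T_d$ be the Chebyshev polynomial of degree $d$, with zeros $\nu_1,\dots,\nu_d$. Choose the weights so that $I+\tau M(\alpha)=\rho\,C(\alpha)$, where $\rho<1$ is close to one and

$$
C(\alpha)e_j=2^{1-1/d}(\alpha-\nu_j)\,e_{j+1}\qquad(\text{indices modulo }d). \tag{4}
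$$

Each layer filters every channel and hands it to the next, so $C^d=T_d(\alpha)I$. At $\rho=1$, no energy can be lost at the $d+1$ points where $|T_d|=1$. This forces the dissipation to have $2d$ zeros, counted with multiplicity.

**Flows: crossing oscillators.** In continuous time we group the channels into fast, damped oscillators whose speeds depend affinely on $\alpha$. A non-increasing energy must be close to a weighted sum of their squared amplitudes. Wherever two speeds coincide, the coupling forces a weight to vanish. We choose the speeds to be tangents of a parabola, which puts enough of these zeros at distinct points.

### 5.3 Consequences

Combining Theorem 4.1 with Proposition 5.3 gives the following.

**Corollary 5.4.** *Consider real $d\times d$ matrices $M_0+\alpha M_1$ that are Hurwitz stable for all $\alpha\in[-1,1]$. The least $k$ such that every such segment has a polynomial Lyapunov matrix of degree at most $k$ is $d-1$. For Schur stability it is $2d-2$.*

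**The depth of a learned energy.** A sum of node-wise readouts of a continuous $L$-layer MPNN has range $2L$. For the layers of Theorem 5.1, a non-constant, non-increasing energy of this form therefore needs $L\ge d-1$, whatever its own width. This depth also suffices, since

$$
\mathcal E_P(F)=\sum_{j\le 2d-2}\big\langle\mathsf A^{\lfloor j/2\rfloor}F,\ \mathsf A^{\lceil j/2\rceil}FP_j\big\rangle .
$$

## 6 Extending the lower bounds to non-linear layers

Consider the activated model

$$
\partial_\tau F=\sigma(-F\Omega+\mathsf AFW). \tag{5}
$$

For $\tau=0$, symmetric weights and $x\sigma(x)\ge0$, Di Giovanni et al. show that a quadratic energy of range one decreases. Without symmetry, no range independent of the width suffices.

**Theorem 6.1.** *Let $\sigma$ be continuously differentiable with $\sigma(0)=0$ and $\sigma'(0)>0$, as are tanh, GELU and SiLU. Take weights from Theorem 5.1 and divide them by $\sigma'(0)$. On all sufficiently long cycles, every function of range $k_\tau(d)-1$ with real-analytic terms $\varphi_{\mathsf U}$ that is non-increasing along all solutions of (5) is constant.*

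## 7 Conclusions

**Summary.** Energies describe graph convolutions well beyond the symmetric case. What symmetry provides is that the energy lives on the edges. Without it, stable models need exactly $d-1$ hops for flows and $2d-2$ hops for layers in the worst case, and non-quadratic energies do not help.

**Limitations and future work.** For odd $d\ge3$ we leave open whether the degree in Theorem 4.2 can be lowered from $d$ to $d-1$. Our upper bounds omit the null set of resonant weights, which contains no stable model. Our examples rely on compactness, so we give no explicit stability margin or cycle length. We also make no claim about the range needed by typical trained weights.

## References

- A. A. Ahmadi and R. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 2016.
- B. Bamieh, F. Paganini and M. Dahleh. Distributed control of spatially invariant systems. *IEEE Trans. Automatic Control*, 2002.
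- B. R. Barmish. *New Tools for Robustness of Linear Systems*. Macmillan, 1994.
- G. Blekherman. Nonnegative polynomials and sums of squares. *J. Amer. Math. Soc.*, 2012.
- C. Cai and Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- F. Di Giovanni, J. Rowbottom, B. Chamberlain, T. Markovich and M. Bronstein. Understanding convolution on graphs via energies. *TMLR*, 2023. arXiv:2206.10991.
- Y. Ebihara and T. Hagiwara. On the degree of polynomial parameter-dependent Lyapunov functions for robust stability of single parameter-dependent LTI systems: a counter-example to Barmish's conjecture. *Automatica*, 2006.
- I. Gohberg, P. Lancaster and L. Rodman. *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.
- D. Henrion, D. Arzelier, D. Peaucelle and J.-B. Lasserre. On parameter-dependent Lyapunov functions for robust stability of linear systems. *IEEE CDC*, 2004.
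- S. Maskey, R. Paolino, A. Bacho and G. Kutyniok. A fractional graph Laplacian approach to oversmoothing. *NeurIPS*, 2023.
- P. Mason, U. Boscain and Y. Chitour. Common polynomial Lyapunov functions for linear switched systems. *SIAM J. Control Optim.*, 2006.
- L. Pecora and T. Carroll. Master stability functions for synchronized coupled systems. *Phys. Rev. Lett.*, 1998.
- X. Zhang, P. Tsiotras and T. Iwasaki. Parameter-dependent Lyapunov function for exact stability analysis of single-parameter dependent LTI systems. *IEEE CDC*, 2003.
- J. Zhu et al. Stability-shaped deep graph learning. arXiv:2610.06344, 2026.

## Overview of the appendix

- Appendix A proves a degree-reduction lemma and deduces the upper bounds.
- Appendix B proves the reduction to polynomials and constructs the examples.
- Appendix C treats non-linear activations.

## A Proofs of the results in Section 4

### A.1 A degree-reduction lemma

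Let $\mathcal P=\mathbb R[\beta]^d$, and let $\mathcal S$ be the real vector space of symmetric $d\times d$ matrix polynomials in $\beta$. It is spanned by the products $u\odot v:=uv^\top+vu^\top$ with $u,v\in\mathcal P$. We write $X$ for multiplication by $\beta$. The *signature* of a symmetric form is $n_+-n_-$, the difference between its numbers of positive and negative eigenvalues.

**Lemma A.1.** *Let $\mathcal J$ be a compact interval and $\mathcal V\subset\mathcal S$ a linear subspace. Let $B$ be a $d\times d$ matrix polynomial of degree $D\ge1$ with invertible leading coefficient, and put $\mathcal N=\mathcal P/B\mathcal P$. Assume:*

*(a) $u\odot Bv\in\mathcal V$ for all $u,v\in\mathcal P$. Each linear functional $\Lambda$ on $\mathcal S$ that vanishes on $\mathcal V$ then defines a symmetric form $H(u,v)=\Lambda(u\odot v)$ on $\mathcal N$.*

*(b) For each such $\Lambda$ and each $c\in\mathcal J$, the generalized $c$-eigenspace $\mathcal N_c$ of $X$ is a direct sum of two subspaces, on each of which $H$ vanishes.*

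*Then $\mathcal V$ contains a polynomial of degree at most $D$ that is positive definite on $\mathcal J$.*

*Proof.* Suppose it does not.

**Step 1: a dual obstruction.** Let $\mathcal S_D\subset\mathcal S$ consist of the polynomials of degree at most $D$. Those that are positive definite on $\mathcal J$ form a non-empty open convex cone, disjoint from $\mathcal V\cap\mathcal S_D$. Separation gives a non-zero functional on $\mathcal S_D$ that vanishes on $\mathcal V\cap\mathcal S_D$ and is non-negative on the closure of the cone. Extend it to a functional $\Lambda$ on $\mathcal S$ that vanishes on $\mathcal V$. Then

$$
\Lambda(Q)\ge0\quad\text{whenever }\deg Q\le D\text{ and }Q\succeq0\text{ on }\mathcal J. \tag{6}
$$

Division by $B$ shows that $\mathcal N$ is spanned by the vectors of degree less than $D$. Let $\bar{\mathcal N}$ be the quotient of $\mathcal N$ by the radical of $H$, and let $N$ be its dimension. Since $\Lambda\neq0$, we have $N\ge1$. The operator $X$ is self-adjoint for $H$, so it acts on $\bar{\mathcal N}$.

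Choose $a_-<\min\mathcal J$ and $a_+>\max\mathcal J$ so that $X$ has no eigenvalue in $[a_-,a_+]\setminus\mathcal J$. Define weights $w_i$ and integers $j_i$ as follows:

- If $D=2m+1$, let $w_1=\beta-a_-$, $w_2=a_+-\beta$ and $j_1=j_2=m+1$.
- If $D=2m$, let $w_1=1$, $w_2=(\beta-a_-)(a_+-\beta)$, $j_1=m+1$ and $j_2=m$.

In both cases $j_1+j_2=D+1$ and $j_i\le D$. The forms $H_i(u,v)=H(w_i(X)u,v)$ are symmetric and non-degenerate on $\bar{\mathcal N}$.

**Step 2: the signatures of $H_1$ and $H_2$ sum to zero.** Decompose $\bar{\mathcal N}$ into the real primary components of $X$. The projections are polynomials in $X$, so the components are orthogonal for $H$, $H_1$ and $H_2$. We treat each component separately, using that the signature is constant along a path of non-degenerate forms.

On the component of a non-real pair of eigenvalues, the path $H_i((\cos t+X\sin t)\,\cdot\,,\cdot)$, $0\le t\le\pi$, joins $H_i$ to $-H_i$. Both signatures therefore vanish.

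On the component of a real eigenvalue $c$, the segment from $w_i(X)$ to $w_i(c)I$ consists of invertible operators. So $H_i$ has the signature of $w_i(c)H$. If $c\notin[a_-,a_+]$, then $w_1(c)w_2(c)<0$ and the two signatures cancel.

Otherwise $c\in\mathcal J$. The map equal to $I$ on one summand in (b) and to $-I$ on the other takes $H$ to $-H$. Thus $H$ has signature zero on $\mathcal N_c$, and removing the radical does not change this.

Summing over the components gives

$$
n_+(H_1)+n_+(H_2)=N. \tag{7}
$$

**Step 3: too many positive directions.** Let $\mathcal K_j\subset\bar{\mathcal N}$ be the image of the vectors of degree less than $j$, so that $\mathcal K_0=0$ and $\mathcal K_D=\bar{\mathcal N}$. For $j\ge1$, the operator $X$ induces a surjection $\mathcal K_j/\mathcal K_{j-1}\to\mathcal K_{j+1}/\mathcal K_j$. Hence $j\mapsto\dim\mathcal K_j$ is concave, and $\dim\mathcal K_j\ge jN/D$ for $0\le j\le D$.

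If $\deg u<j_i$, then $w_iuu^\top$ has degree at most $D$ and is positive semidefinite on $\mathcal J$. By (6), $H_i$ is non-negative on $\mathcal K_{j_i}$. This subspace meets every negative definite subspace trivially, so $\dim\mathcal K_{j_i}\le N-n_-(H_i)=n_+(H_i)$. Therefore

$$
n_+(H_1)+n_+(H_2)\ge\frac{D+1}{D}\,N>N,
$$

which contradicts (7). ∎

### A.2 Proof of Theorem 4.1

**A change of variable.** Choose $a>1$ at which the non-resonance condition holds. Put $\beta=1/(a-\alpha)$, which maps $[-1,1]$ onto $\mathcal J=[\frac1{a+1},\frac1{a-1}]$. Set

$$
S(\beta):=\beta M(a-1/\beta)^\top=\beta S_*-W,\qquad S_*:=M(a)^\top .
$$

Let $g=1$ if $\tau=0$ and $g=2$ if $\tau>0$. Put $e=\beta^{g-1}$, and for any matrix polynomial $Y$ define

$$
\tilde{\mathcal L}Y=e\,(SY+YS^\top)+\tau SYS^\top .
$$

On leading coefficients, $\tilde{\mathcal L}$ acts by $Y\mapsto S_*Y+YS_*^\top+\tau S_*YS_*^\top$. This map is invertible by non-resonance, so $\tilde{\mathcal L}$ raises degrees by exactly $g$. We apply Lemma A.1 to $\mathcal V=\tilde{\mathcal L}(\mathcal S)$.

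**Condition (a).** Let $U=eI+\tau S$ and $V=-eS$. Then

$$
\tilde{\mathcal L}(u\odot v)=Su\odot Uv-u\odot Vv. \tag{8}
$$

Iterating gives $S^ju\odot U^dv\equiv u\odot V^jU^{d-j}v$ modulo $\mathcal V$, for $0\le j\le d$. Write

$$
p(z,\beta)=\det(zI-S)=\sum_jc_j(\beta)z^j,\qquad \deg c_j\le d-j.
$$

By Cayley–Hamilton, (a) holds with $B=\sum_jc_jV^jU^{d-j}$. Each term has degree at most $(d-j)+gj+(g-1)(d-j)=gd$. The coefficient of $\beta^{gd}$ is

$$
\prod_\lambda\big(-S_*-\lambda(I+\tau S_*)\big),
$$

where $\lambda$ runs over the eigenvalues of $S_*$ with multiplicity. It is invertible by non-resonance, so $D=gd$.

**Condition (b).** Since $S$ commutes with $B$, it acts on each $\mathcal N_c$, where $p(S,X)=0$. Every eigenvalue $z$ of $S$ on $\mathcal N_c$ has a complex eigenvector shared with $X$, so $p(z,c)=0$. For $c\in\mathcal J$, the eigenvalues of $\hat S=X^{-1}S$ on $\mathcal N_c$ are therefore eigenvalues of $M(a-1/c)$. By (8) and the self-adjointness of $X$,

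$$
H(\hat Su,v)+H(u,\hat Sv)+\tau H(\hat Su,\hat Sv)=0\qquad\text{on }\mathcal N_c .
$$

So $H$ is preserved by $R=\exp\hat S$ if $\tau=0$, and by $R=I+\tau\hat S$ if $\tau>0$. By hyperbolicity, $R$ has no eigenvalue of modulus one. Hence $\mathcal N_c$ is the direct sum of the contracting and expanding subspaces of $R$. Letting $q\to+\infty$ on the first and $q\to-\infty$ on the second in $H(u,v)=H(R^qu,R^qv)$ shows that $H$ vanishes on each.

**Conclusion.** The lemma gives $Y\in\mathcal S$ with $\tilde{\mathcal L}Y\succ0$ on $\mathcal J$ and $\deg\tilde{\mathcal L}Y\le gd$. Thus $\deg Y\le k:=g(d-1)=k_\tau(d)$. The function $P(\alpha)=-\beta^{-k}Y(\beta)$ is a polynomial in $\alpha$ of degree at most $k$, and

$$
\mathcal L_\tau P=-\beta^{-k-g}\tilde{\mathcal L}Y\prec0\quad\text{on }[-1,1].
$$

Rescaling gives $\mathcal L_\tau P\preceq-I$. For stable weights, $P\succ0$ by Lyapunov's theorem. ∎

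### A.3 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* For $d=1$, take $\Gamma=1$. For $d\ge2$, keep the notation above with $\tau=0$, and let

$$
\mathcal V=\{G+G^\top:\ G\text{ is a matrix polynomial and }GS^\top\text{ is symmetric}\}.
$$

Taking $G=SY$ with $Y\in\mathcal S$ shows that $\mathcal V\supset\tilde{\mathcal L}(\mathcal S)$. So $S$ is skew-adjoint for every form $H$ in Lemma A.1.

Suppressing $\beta$ from the notation, put $b(z)=(p(z)-p(-z))/(2z)$ and $B=b(S)$. Then $\deg B\le d-1$. The coefficient $B_*$ of $\beta^{d-1}$ satisfies $B_*S_*=-\frac12\prod_\lambda(-S_*-\lambda I)$, so it is invertible.

To check (a), write

$$
\frac{p(x)-p(-y)}{2(x+y)}=\sum_{i,j}h_{ij}(\beta)x^iy^j,\qquad Z=\sum_{i,j}h_{ij}\,S^i\,uv^\top(S^\top)^j .
$$

Cayley–Hamilton gives $SZ+ZS^\top=-\frac12uv^\top p(-S^\top)=uv^\top B^\top S^\top$. Set $G=uv^\top B^\top-Z+Z^\top$. Then $GS^\top=SZ+Z^\top S^\top$ is symmetric, and $G+G^\top=u\odot Bv$.

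To check (b), note that an eigenvalue $z$ of $S$ on $\mathcal N_c$ satisfies $p(z,c)=b(z,c)=0$. If $z=i\theta$ with $\theta$ real, then $x^2+\theta^2$ divides $p(x,c)$. For $\theta\ne0$ this holds because $p$ is real, and for $\theta=0$ because $b(0,c)=\partial_zp(0,c)$. For $c\in\mathcal J$ this would make the weights oscillatory. So $\exp S$ has no eigenvalue of modulus one on $\mathcal N_c$, and (b) follows as before.

The lemma yields $G$ with $GS^\top$ symmetric, whose symmetric part $G_+$ is positive definite on $\mathcal J$ and has degree at most $d-1$. Its antisymmetric part $G_-$ satisfies $\tilde{\mathcal L}G_-=SG_+-G_+S^\top$, so $\deg G_-\le d-1$ as well. Take $\Gamma(\alpha)$ to be a large positive multiple of $\beta^{1-d}G(\beta)$. Finally,

$$
\tfrac12\nabla\mathcal E=-\Gamma[\mathsf A]\big(M[\mathsf A]F-F(0)\tilde W\big)=-\Gamma[\mathsf A]\dot F,
$$

and hence $\frac d{dt}\mathcal E=-2\langle\dot F,\Gamma[\mathsf A]\dot F\rangle\le-\|\dot F\|^2$. ∎

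*Proof of Corollary 4.3.* The case $d=1$ is immediate. For $d\ge2$, consider the coefficients of $z^0$ and $z^1$ in $\det(zI-M(\alpha))$. Their resultant in $\alpha$ is a polynomial in the weights, and it is non-zero for $M=\operatorname{diag}(\alpha-1,\dots,\alpha-d)$. So almost all weights are non-resonant and never have zero as a multiple eigenvalue.

For such weights, either Theorem 4.2 applies or $M(\alpha)x=i\theta x$ for some $\alpha\in[-1,1]$, $\theta\neq0$ and $x\ne0$. The inequality $\frac d{dt}\mathcal E_P\le-\|\dot F\|^2$ on all graphs means that $\mathcal L_0P+M^\top M\preceq0$ on $[-1,1]$. In the second case, testing this on $x$ gives $\theta^2\|x\|^2\le0$, which is false. ∎

## B Proofs of the results in Section 5

### B.1 Proof of Proposition 5.2

**Step 1: discretization.** Put $R(\alpha)=I+\tau M(\alpha)$ if $\tau>0$, and $R(\alpha)=\exp(hM(\alpha))$ if $\tau=0$. We claim that there are $h>0$ and $n_0>2k$ with the following property. For $n\ge n_0$, no non-zero symmetric $P$ of degree at most $k$ satisfies $R^\top PR-P\preceq0$ at all the points $\cos(2\pi j/n)$.

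Otherwise, take normalized counterexamples with $n\to\infty$ and $h\to0$. Divide the inequality by $\tau$ or by $h$, and pass to a convergent subsequence. The limit contradicts rigidity.

Fix such $h$ and $n$. Let $\Phi$ be the corresponding linear time-step map on $\mathbb R^{nd}$ for the $n$-cycle. By stability, $\Phi^q\to0$.

**Step 2: quadratic energies.** Let $\mathcal Q$ be the space of symmetric $nd\times nd$ matrices whose $(u,v)$ blocks vanish whenever $\operatorname{dist}(u,v)>k$. Suppose that $\Pi\in\mathcal Q$ and $\Pi-\Phi^\top\Pi\Phi\succeq0$. Iterating gives $\Pi\succeq0$.

Average $\Pi$ over the rotations and reflections of the cycle, which commute with $\Phi$. The average satisfies the same inequality, and its blocks are symmetric and depend only on the distance. For $1\le j\le k$, the distance-$j$ matrix of the cycle is $2T_j(\mathsf A)$. So the average equals $P[\mathsf A]$ for a symmetric $P$ of degree at most $k$. Step 1 gives $P=0$. Hence $\operatorname{tr}\Pi=0$, and $\Pi=0$.

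**Step 3: a locally stationary distribution.** By Step 2, the subspace $\{\Pi-\Phi^\top\Pi\Phi:\Pi\in\mathcal Q\}$ meets the positive semidefinite cone only at zero. By separation, it is orthogonal to some $\Sigma\succ0$. This says that $\Sigma$ and $\Phi\Sigma\Phi^\top$ have the same $(u,v)$ blocks whenever $\operatorname{dist}(u,v)\le k$.

Let $\eta$ be uniform on a centred ball in $\mathbb R^{nd}$, and put $F=\Sigma^{1/2}\eta$. For a set $\mathsf U$ as in Definition 2.2, we have $F|_{\mathsf U}=L\eta$ and $(\Phi F)|_{\mathsf U}=L'\eta$ with $LL^\top=L'L'^\top$. Then $L'=LO$ for an orthogonal matrix $O$, so the two restrictions have the same law.

**Step 4: arbitrary energies.** Every $\mathcal E$ of range $k$ therefore satisfies $\mathbb E\,\mathcal E(\Phi F)=\mathbb E\,\mathcal E(F)$. If $\mathcal E$ is non-increasing, continuity forces $\mathcal E\circ\Phi=\mathcal E$ on the support of $F$. This support is a full-dimensional ellipsoid of arbitrary size, so the identity holds everywhere. Thus $\mathcal E(F)=\lim_q\mathcal E(\Phi^qF)=\mathcal E(0)$ for all $F$. ∎

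### B.2 Proof of Proposition 5.3, part 1

The matrix in (4) satisfies $C^d=2^{d-1}\prod_j(\alpha-\nu_j)\,I=T_d(\alpha)I$. So the weights are stable for $0<\rho<1$. Since rigidity is an open condition, it suffices to prove it at $\rho=1$.

Let $\deg P\le2d-3$ and suppose that $Q:=P-C^\top PC\succeq0$ on $[-1,1]$. Telescoping gives

$$
\sum_{j=0}^{d-1}(C^\top)^jQ\,C^j=(1-T_d^2)\,P. \tag{9}
$$

The right side vanishes at $\alpha=\cos(\pi l/d)$ for $0\le l\le d$. Every term on the left is positive semidefinite, so $Q$ vanishes at these points. At the $d-1$ interior ones, $Q\succeq0$ also forces $Q'=0$. Each entry of $Q$ thus has $2d$ zeros, counted with multiplicity, and degree at most $2d-1$. Hence $Q=0$, and (9) gives $P=0$. ∎

### B.3 Proof of Proposition 5.3, parts 2 and 3

**Coordinates.** Let $m=\lfloor d/2\rfloor$. Use real coordinates $x_j,y_j$ for $1\le j\le m$, together with $w$ if $d$ is odd. Make the unitary change $\zeta_{\pm j}=(x_j\pm iy_j)/\sqrt2$, $\zeta_0=w$. Indices $r,s$ run over $\pm1,\dots,\pm m$, and also over $0$ if $d$ is odd. A matrix $K$ represents a real map exactly when $K_{-r,-s}=\overline{K_{rs}}$, and transposes become adjoints.

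Set $\omega_r(\xi)=r+\xi/r$ for $r\ne0$, and $\omega_0=0$. For distinct non-zero $r$ and $s$, the lines $\omega_r$ and $\omega_s$ meet only at $\xi=rs$. The line $\omega_r$ vanishes only at $\xi=-r^2$. So a set of two or more concurrent lines is indexed either by a pair of non-zero indices with $|r|\ne|s|$, or by a subset of $\{j,-j,0\}$.

**The two families.** For parameters $\varepsilon,\kappa>0$, let

$$
M(\xi)=\frac i\varepsilon\operatorname{diag}(\omega_r(\xi))+K,\qquad K=K^0+\kappa K^1,\qquad \xi\in\mathcal J .
$$

An affine change of variable identifies $\mathcal J$ with $[-1,1]$. Entries not listed below are zero.

- **Family A** ($d$ even). Take $\mathcal J=[m^2+1,m^2+2]$ and $K^0=-I$. For $r\ne s$, let $K^1_{rs}=1$ if $|r|\le|s|$, and $K^1_{rs}=i\operatorname{sgn}r$ if $|r|>|s|$.
- **Family B** (any $d\ge2$). Take $\mathcal J=[-m^2-1,m^2+1]$. Let $K^0_{rr}=-1$ for all $r$, and $K^0_{r,-r}=3/2$ for $r\ne0$. If $d$ is odd, also let $K^0_{r0}=-K^0_{0r}=1/\sqrt2$ for $r\neq0$. Let $K^1_{rs}=1$ if $rs(|s|-|r|)>0$.

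Both families are real. We show the following for a suitable $\kappa$ and all small $\varepsilon$. Family A is stable and $(2m-2)$-rigid. Family B is $(2m-1)$-rigid, stable for odd $d$, and non-oscillatory for even $d$. Since non-resonance is an open and dense condition, this proves parts 2 and 3.

**Step 1: the spectrum.** Fix any $\kappa$. Suppose that, along a sequence $\varepsilon\to0$, some $M(\xi_\varepsilon)$ with $\xi_\varepsilon\in\mathcal J$ has an eigenvalue $a_\varepsilon+i\theta_\varepsilon$ with $a_\varepsilon\ge0$. Since $M-K$ is skew-Hermitian, $a_\varepsilon\le\|K\|$. Pass to a subsequence along which $\xi_\varepsilon\to\xi$, $a_\varepsilon\to a\ge0$, and

$$
t_{r,\varepsilon}:=\omega_r(\xi_\varepsilon)/\varepsilon-\theta_\varepsilon\ \longrightarrow\ t_r\in[-\infty,\infty].
$$

Let $\mathsf Z$ be the set of indices with finite $t_r$. The lines indexed by $\mathsf Z$ are concurrent at $\xi$. In the matrix $(z+i\theta_\varepsilon)I-M(\xi_\varepsilon)$, divide each row $r\notin\mathsf Z$ by $-it_{r,\varepsilon}$. These rows tend to rows of the identity, so the determinant converges coefficientwise to

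$$
\chi(z)=\det\big(zI-K_{\mathsf Z}-i\operatorname{diag}(t_r)_{r\in\mathsf Z}\big),
$$

where $K_{\mathsf Z}$ is the principal submatrix. Thus $\chi(a)=0$, and in particular $\mathsf Z\ne\emptyset$.

If $|\mathsf Z|=1$, the root of $\chi$ has real part $-1$, a contradiction. In Family A no two lines meet over $\mathcal J$, so that family is stable for small $\varepsilon$.

In Family B, a pair of non-zero indices with $|r|\ne|s|$ gives a triangular $K_{\mathsf Z}$. Both roots then have real part $-1$, which is again impossible. So $\mathsf Z\subset\{j,-j,0\}$ for some $j$, with $|\mathsf Z|\ge2$.

For odd $d$, the identity $t_{j,\varepsilon}+t_{-j,\varepsilon}=2t_{0,\varepsilon}$ forces $\mathsf Z=\{j,-j,0\}$. Put $t=t_j-t_0$. In the coordinates $(x_j,y_j,w)$, the limiting matrix is $it_0I$ plus

$$
\begin{pmatrix}1/2&-t&1\\ t&-5/2&0\\ -1&0&-1\end{pmatrix}.
$$

The characteristic polynomial of this matrix is $z^3+3z^2+(t^2+\frac74)z+(t^2+\frac54)$. Its coefficients are positive and $3(t^2+\frac74)>t^2+\frac54$. By the Routh–Hurwitz criterion its roots have negative real part, contradicting $\chi(a)=0$. So Family B is stable for odd $d$ and small $\varepsilon$.

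For even $d$, suppose that the weights are oscillatory along a sequence $\varepsilon\to0$, with factors $z^2+\theta_\varepsilon^2$. Apply the argument above with $a_\varepsilon=0$. It gives $\mathsf Z=\{j,-j\}$, so $2\theta_\varepsilon=-t_{j,\varepsilon}-t_{-j,\varepsilon}$ has a finite limit $2\theta$. Passing to the limit, $z(z+2i\theta)$ divides the quadratic $\chi$. But the sum of the roots of $\chi$ has real part $-2$, a contradiction.

**Step 2: the limit $\varepsilon\to0$ of an energy.** Let $k=2m-2$ for Family A and $k=2m-1$ for Family B. Suppose that for every $\kappa$, $k$-rigidity fails along some sequence $\varepsilon\to0$.

Fix $\kappa$. Take $P_\varepsilon$ of degree at most $k$ and unit coefficient norm such that $Q_\varepsilon:=-\mathcal L_0P_\varepsilon\succeq0$ on $\mathcal J$. Entrywise,

$$
(Q_\varepsilon)_{rs}=\frac i\varepsilon(\omega_r-\omega_s)(P_\varepsilon)_{rs}-(K^*P_\varepsilon+P_\varepsilon K)_{rs}. \tag{10}
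$$

The diagonal of $Q_\varepsilon$ is bounded on $\mathcal J$, so positivity bounds all its entries there. Its degree is at most $k+1$, so its coefficients are bounded too. Pass to coefficientwise limits $P$ and $Q$ along a subsequence.

Multiplying (10) by $\varepsilon$ shows that $P=\operatorname{diag}(p_r)$. The $p_r$ are real polynomials with $p_{-r}=p_r$. Moreover $Q\succeq0$ on $\mathcal J$, and

$$
Q_{rr}=2p_r,\qquad Q_{rs}(\xi)=-p_r(\xi)K_{rs}-p_s(\xi)\overline{K_{sr}}\quad\text{whenever }\omega_r(\xi)=\omega_s(\xi). \tag{11}
$$

Since (10) is a polynomial identity, (11) holds even when $\xi\notin\mathcal J$.

**Step 3: the limit $\kappa\to\infty$.** The identity $Q_{rr}=2p_r$ and positivity bound the coefficients of $Q$ independently of $\kappa$. Pass to a further limit as $\kappa\to\infty$, still denoted $\operatorname{diag}(p_r)$. It has unit norm, and $p_r\ge0$ on $\mathcal J$. Dividing (11) by $\kappa$ gives, for distinct non-zero $r$ and $s$,

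$$
p_r(rs)K^1_{rs}+p_s(rs)\overline{K^1_{sr}}=0. \tag{12}
$$

**Step 4: counting zeros.** In Family A, if $|r|\ne|s|$, one coefficient in (12) is $1$ and the other is $\pm i$. Both values therefore vanish. If $s=-r$, then (12) reads $2p_r(-r^2)=0$. Hence $p_r$ vanishes at the $2m-1$ distinct points $rs$ with $s\ne r$. Its degree is at most $2m-2$, so every $p_r$ is zero, a contradiction.

In Family B, (12) gives $p_j(jl)=0$ for $j<l\le m$, and $p_j(-jl)=0$ for $1\le l<j$. One more zero comes from the point $\xi=-j^2\in\mathcal J$. For each finite $\kappa$, (11) gives there

$$
Q_{jj}=Q_{-j,-j}=2p_j,\qquad Q_{j,-j}=-3p_j .
$$

Positivity forces $p_j(-j^2)=0$, and then row $j$ of $Q(-j^2)$ vanishes. If $d$ is odd, this row contains $Q_{j0}=(p_0-p_j)/\sqrt2$, so $p_0(-j^2)=0$ as well. These zeros persist as $\kappa\to\infty$.

Every $p_r$ is thus non-negative on $\mathcal J$ and has $m$ distinct interior zeros, each of multiplicity at least two. Its degree is at most $2m-1$, so every $p_r$ is zero, a contradiction.

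Hence, for some $\kappa$, each family is $k$-rigid for all small $\varepsilon$. Step 1 applies to this $\kappa$ and completes the proof. ∎

## C Proof of the result in Section 6

*Proof of Theorem 6.1.* Suppose that $\mathcal E$ is not constant. By analyticity,

$$
\mathcal E(F)=\mathcal E(0)+\mathcal E^{(q)}(F)+O(\|F\|^{q+1}),
$$

where $\mathcal E^{(q)}$ is a non-zero homogeneous polynomial of degree $q\ge1$. It is the sum of the degree-$q$ Taylor terms of the $\varphi_{\mathsf U}$, so it has range $k_\tau(d)-1$.

Let $\Psi_t$ be the evolution of (5). The origin is an equilibrium, and the linearization there is the evolution $\Phi_t$ of (1) with the weights of Theorem 5.1. For fixed $t$ and $F$, we therefore have $\Psi_t(\delta F)/\delta\to\Phi_tF$ as $\delta\downarrow0$.

Subtract $\mathcal E(0)$ from both sides of $\mathcal E(\Psi_t(\delta F))\le\mathcal E(\delta F)$, divide by $\delta^q$, and let $\delta\downarrow0$. This gives $\mathcal E^{(q)}(\Phi_tF)\le\mathcal E^{(q)}(F)$. By Theorem 5.1, $\mathcal E^{(q)}$ is constant, a contradiction. ∎
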